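\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Condition}{Condition}[section]
\newtheorem{Problem}{Problem}
\newtheorem{Integrator}{Integrator}
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathsf{M}}

\begin{document}

\title{From slow motion to matrix multiplication: lower bounds for the integration of high-dimensional Hamiltonian systems with slowly varying quadratic stiff potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The integrator of Tao, Owhadi and Marsden treats a stiff potential $\frac{1}{2\epsilon}y^TK(x)y$, $y\in\RR^d$, with $\OO(\log\epsilon^{-1})$ matrix products per coarse step, although a force evaluation costs only $\OO(d^2)$. We bound how far this cost can be reduced for general dense $K$. Let $\omega$ be the exponent of matrix multiplication.
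(i) For $\epsilon\le d^{-2}$, every deterministic coordinate-free algorithm needs $\Omega(d^\omega)$ operations in the worst case to compute, to a fixed accuracy, either the slow force averaged over a step of fixed length or the slow position at a fixed time.
(ii) For arbitrary algorithms, randomized ones included, computing the slow position to a fixed accuracy is as hard as detecting a triangle in a graph, once $\epsilon$ is a sufficiently high power of $1/d$.
(iii) In exact arithmetic, the symplectic step of Tao, Owhadi and Marsden can be evaluated with $\OO(\log d)$ matrix products and $\OO(d\log d\log\epsilon^{-1})$ further operations. The exponent in (i) is sharp for $e^{-d}\le\epsilon\le d^{-2}$.
\end{abstract}

\section{Introduction}

This paper asks how much arithmetic is needed to follow the slow motion of the Hamiltonian system
\begin{equation}\label{Ham}
\mathcal H=\tfrac12|p_x|^2+\tfrac12|p_y|^2+\tfrac12\epsilon^{-1}y^TK(x)y,
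\qquad x\in\RR^{d_s},\quad y\in\RR^d,
\end{equation}
where $K(x)$ is symmetric positive definite, $\epsilon$ is small and the number $d$ of fast variables is large.

Tao, Owhadi and Marsden \cite{TOM} integrate \eqref{Ham} with a coarse step $H$. They freeze $x$, advance $y$ by a matrix exponential, and add the integral of the stiff force to $p_x$. Their exponential is exactly symplectic and takes $\OO(d_sn)$ products of $d\times d$ matrices, with $n=\OO(\log\epsilon^{-1})$.

There appears to be much room for improvement. The exponential is applied to a single vector, one evaluation of the force costs $\OO(d^2)$ when $d_s$ is bounded, and often only a few digits of $x$ are wanted. One might therefore hope for an integrator whose cost is $d^2$ up to logarithms. We show that a deterministic coordinate-free integrator of this cost exists only if matrices can be multiplied in $d^{2+o(1)}$ operations.

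An algorithm is called coordinate-free if the scalars that steer it are unchanged by rotations of the fast variables (Condition \ref{cf}). Verlet, impulse and Lanczos-based methods are coordinate-free, and so is the method of \cite{TOM}. Write $\omega$ for the exponent of matrix multiplication. All our lower bounds use a single slow variable, a well-conditioned $K$ and bounded energy.

\begin{itemize}
\item A deterministic coordinate-free algorithm needs at least $c\,d^{\omega-1}\min(d,H/\sqrt\epsilon)$ multiplications and divisions in the worst case to compute the mean slow force over one step within $1/20$ (Theorem \ref{thmkick}). Here and in the next item, the minimum is assumed to exceed an absolute constant.
\item Such an algorithm needs $c\,d^{\omega-1}\min(d,1/\sqrt\epsilon)$ of them to compute $x(2)$ within $1/50$, whether or not it uses splitting or preserves any structure (Theorem \ref{thmtraj}). This holds for a class in which $K(x)$ is within $\OO(\sqrt\epsilon)$ of a commuting family. Without the $\OO(\sqrt\epsilon)$ term, the same class can be solved in $\OO(d^2)$ operations.
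\item Any algorithm that computes the slow position within $1/50$, for $\epsilon$ a high enough power of $1/d$, detects triangles in graphs on $d-2$ vertices in essentially the same time (Theorem \ref{thmtri}).
\item In exact arithmetic, the step of \cite{TOM} can be evaluated with $\OO(\log d)$ matrix products and $\OO(nd\log d+d_sd^2)$ further operations (Theorem \ref{thmupper}). As a result, the first two problems have complexity $d^{\omega+o(1)}$ for fixed $H$ and $e^{-d}\le\epsilon\le d^{-2}$.
\end{itemize}

The difficulty lies in the fixed accuracy. Classical reductions to matrix multiplication differentiate the function being computed, but a function that is accurate to two digits can have arbitrary derivatives. We obtain the derivatives from symmetry instead. Rotation invariance ties the third derivative of a function to its gradient, and this forces every cheap invariant to have a gradient of low rank, apart from a few explicit terms. Such a function is constant on a large sphere of matrices (Theorem \ref{blind}). We then find two points of this sphere with different slow motions.

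\section{The computational setting}
\subsection{General methodology}

Let $\Sym_d$ be the space of real symmetric matrices, with inner product $\langle X,Y\rangle=\tr XY$ and norm $\|\cdot\|_F$. The operator norm is $\|\cdot\|$. The data $D$ of a problem are two or three matrices $K_a\in\Sym_d$ and two vectors $u_0,w_0\in\RR^d$. A function of $D$ is \emph{invariant} if it is unchanged by
\[
(K_a,u_0,w_0)\mapsto(QK_aQ^T,Qu_0,Qw_0),\qquad Q\in O(d).
\]

A \emph{program} is a finite list of instructions. Each one forms an affine combination with real coefficients, a product or a quotient, using entries of $D$ and earlier results. Its \emph{cost} is the number of products and quotients. It is \emph{regular} at $D$ if no division by zero occurs there.

\begin{Condition}[Coordinate-free algorithm]\label{cf}
The algorithm works in finitely many rounds. In each round it extends its program and reads the value of one result, which must be an invariant rational function of the data. The new instructions, their coefficients, the result to be read, the decision to stop and the output are arbitrary functions of $d,\epsilon,H$ and of the values read so far. On admissible data $D$, the program is regular at $D$. The cost on $D$ is that of the final program.
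\end{Condition}

\begin{Remark}
These algorithms are deterministic. Intermediate results need not be invariant, so any scheme for fast matrix multiplication may be used. All work on the scalars that have been read is free, including square roots, step size control and the tridiagonal eigenproblems of a Lanczos method. Methods steered by individual entries of $K_a$ are excluded here and are considered in Section \ref{sectri}.
\end{Remark}

Let $R(a,b,c)$ be the real tensor rank of the trilinear form $\tr(XYZ)$, for matrices of sizes $a\times b$, $b\times c$ and $c\times a$. We use the following facts from \cite[Chapters 14 and 15]{BCS}. The function $R$ is symmetric and monotone, $R(ja,b,c)\le jR(a,b,c)$ for integers $j\ge1$, and $R(d,d,d)\ge d^\omega$. Hence
\begin{equation}\label{rect}
R(d,d,\Lambda)\ge\tfrac12d^{\omega-1}\Lambda\qquad(1\le\Lambda\le d).
\end{equation}
We denote by $\MM(d)\ge d^2$ the number of operations used for one $d\times d$ product. One can take $\MM(d)=d^{\omega+o(1)}$.

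\subsection{Quasi-quadratic fast potentials}

Put $\delta=\sqrt\epsilon$, $y=\delta u$ and $p_y=w$. For $d_s=1$, the equations of motion are
\begin{equation}\label{ode}
\delta\dot u=w,\qquad \delta\dot w=-K(x)u,\qquad \ddot x=-\tfrac12u^TK'(x)u .
\end{equation}
They conserve $\frac12(\dot x^2+|w|^2+u^TK(x)u)$.

The first problem is the update of the slow momentum in the stiff substep of \cite{TOM}. The matrices $K_0$ and $K_1$ stand for $K$ and $K'$ at the frozen position.

\begin{Problem}[One coarse step]\label{P1}
Given $I\preceq K_0\preceq4I$, $\|K_1\|\le4$, $u_0=0$ and $|w_0|\le1$, compute
\[
\kappa=-\frac12\int_0^Hu(t)^TK_1u(t)\,dt,\qquad u(t)=K_0^{-1/2}\sin(K_0^{1/2}t/\delta)\,w_0 .
\]
\end{Problem}

For the second problem we fix two smooth functions. The function $\beta\ge0$ has compact support in $(0,1)$ and integral $\pi/2$. The function $\rho$ vanishes for $x\le1$, is constant for $x\ge3$, and satisfies $0\le\rho'\le1$, with $\rho'=1$ on $[5/4,2]$. Set $\chi=(1+\rho)^2-1$.

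\begin{Problem}[Slow position]\label{P2}
Let
\[
K(x)=K_0+\delta\beta(x)K_1+\chi(x)K_2,
\]
where $I\preceq K_0\preceq4I$, $\|K_1\|\le7$, $0\preceq K_2\preceq K_0$ and $K_0K_2=K_2K_0$. Given initial values with $u_0^TK_0u_0+|w_0|^2\le1$, compute $x(2)$ for the solution of \eqref{ode} with $x(0)=0$ and $\dot x(0)=1$.
\end{Problem}

Data satisfying the stated constraints are called admissible. Constants in $\OO(\cdot)$ may depend on the fixed profile functions, but not on $d$, $\delta$ or the data.

\section{Analysis}
\subsection{Indistinguishable data}

The first lemma is a form of the classical arguments of \cite{Strassen,BS}.

\begin{lemma}\label{third}
If a program of cost $L$ is regular at $D$, then the third derivative at $D$ of any of its results has tensor rank at most $6L$.
\end{lemma}
\begin{proof}
Suppose the $i$th counted instruction is a product $g=ab$, and put $q_i=a'\otimes b'+b'\otimes a'$. For a quotient $g=a/b$, use the relation $a=gb$ and put $q_i=g'\otimes b'+b'\otimes g'$. By Leibniz's rule and induction, the second derivative of every result is a linear combination of the $q_i$. By a second induction, every third derivative has the form
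\[
\sum_{i=1}^L\big(q_i(X,Y)\ell_i(Z)+q_i(Y,Z)\ell_i(X)+q_i(Z,X)\ell_i(Y)\big)
\]
with linear forms $\ell_i$. Each summand has rank at most $6$.
\end{proof}

Split $\RR^d=\RR^m\oplus\RR^{d-m}$. We call $D$ \emph{padded} if
\[
K_a=A_a\oplus c_aI,\qquad u_0=v_1\oplus0,\qquad w_0=v_2\oplus0,
\]
with $A_a\in\Sym_m$ and $c_a\in\RR$. For the rest of this subsection, $k$ and $r$ are positive integers with $2k\le d-m$.

\begin{lemma}\label{grad}
Let $\varphi$ be an invariant result of a program of cost $L$ that is regular at the padded point $D$. Let $G\in\Sym_m$ be the gradient of $\varphi$ at $D$ with respect to $A_1$. If $6L<R(k,k,r)$, there are real numbers $\mu$ and $b_a$ such that
\[
\rank\Big(G-\mu I-\sum_ab_aA_a\Big)\le3r .
\]
\end{lemma}
\begin{proof}
Translating $K_a$ by a multiple of $I$ preserves invariance and cost, so assume $c_a=0$. A skew matrix $\Xi$ acts on data, and on variations of data, by $\Xi\cdot D=([\Xi,K_a],\Xi u_0,\Xi w_0)$. Invariance gives $\varphi'[\Xi\cdot D]=0$ at every point near the given one. Differentiating once and twice, we get at $D$
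\begin{align}
\varphi''[\Xi\cdot D,X]+\varphi'[\Xi\cdot X]&=0,\label{inv1}\\
\varphi'''[\Xi\cdot D,X,Y]+\varphi''[\Xi\cdot X,Y]+\varphi''[\Xi\cdot Y,X]&=0.\label{inv2}
\end{align}
Write $M^{(a)}$ for the variation of $K_a$ alone by $M$. For $E\in\RR^{(d-m)\times m}$ let
\[
\hat E=\begin{bmatrix}0&E^T\\E&0\end{bmatrix},\qquad
\check E=\begin{bmatrix}0&-E^T\\E&0\end{bmatrix}.
\]
For $F$ of the same size, $B\in\Sym_m$ and $Z\in\Sym_{d-m}$,
\[
[\check E,B\oplus Z]=\widehat{EB-ZE},\qquad
[\check E,\hat F]=(-E^TF-F^TE)\oplus(EF^T+FE^T).
\]

The group $I\oplus O(d-m)$ fixes $D$, so it preserves $\varphi'$ and $\varphi''$. Under $O(d-m)$, invariant bilinear forms on vectors are multiples of the scalar product. Invariant linear forms on symmetric matrices are multiples of the trace, and invariant bilinear forms on them are combinations of $\tr Z_1Z_2$ and $\tr Z_1\tr Z_2$. Thus there are numbers $\mu,b_a$ and $m\times m$ matrices $S_a$ with
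\begin{align*}
\varphi'[(B\oplus Z)^{(1)}]&=\tr GB+\mu\tr Z,\\
\varphi''[\hat E^{(a)},\hat F^{(1)}]&=\tr ES_aF^T,\\
\varphi''[(B\oplus Z_1)^{(1)},(0\oplus Z)^{(a)}]&=b_a\tr Z_1Z\qquad\text{if }\tr Z=0 .
\end{align*}
Likewise, $\varphi''$ pairs the variation $0\oplus e$ of the $j$th vector with $\hat F^{(1)}$ to give $e^TFs_j$, for some $s_j\in\RR^m$.

Take $\Xi=\check E$, $X=\hat F^{(1)}$ and $Y=(0\oplus Z)^{(a)}$ with $\tr Z=0$. Then \eqref{inv2} reads
\begin{equation}\label{mm}
\varphi'''[\check E\cdot D,\hat F^{(1)},(0\oplus Z)^{(a)}]=\tr\big(ZE(S_a-2b_aI)F^T\big).
\end{equation}
Suppose $S_a-2b_aI$ has rank at least $r$, and choose $P_1,P_2\in\RR^{r\times m}$ with $P_1(S_a-2b_aI)P_2^T=I_r$. Let $E$ have first $k$ rows $E_0P_1$, and let $F$ have the next $k$ rows $F_0P_2$, all other rows being zero. Let $Z$ have the $k\times k$ blocks $Z_0$ in position $(2,1)$ and $Z_0^T$ in position $(1,2)$, and zeros elsewhere. The right side of \eqref{mm} becomes $\tr(Z_0E_0F_0^T)$. Linear substitutions do not increase tensor rank, so Lemma \ref{third} gives $R(k,k,r)\le6L$, a contradiction. Hence $\rank(S_a-2b_aI)\le r-1$.

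With the same $\Xi$ and $X$, equation \eqref{inv1} says that
\[
\tr\Big(E\Big(\sum_aA_aS_a+\sum_jv_js_j^T-2G+2\mu I\Big)F^T\Big)=0
\]
for all $E$ and $F$. Therefore
\[
2\Big(G-\mu I-\sum_ab_aA_a\Big)=\sum_aA_a(S_a-2b_aI)+\sum_jv_js_j^T,
\]
which has rank at most $3(r-1)+2$.
\end{proof}

We now turn this statement about gradients into one about distant data. For a subspace $W\subset\RR^m$ with orthogonal projector $P_W$, let $\Sym(W)=\{B\in\Sym_m:B=P_WBP_W\}$. Given $Y_1,\dots,Y_\ell\in\Sym_m$, define
\[
\mathcal Z(X,W)=\{X+B:\ B\in\Sym(W),\ \langle B,Y_i\rangle=0\text{ for all }i,\ \|X+B\|_F=\|X\|_F\}.
\]

\begin{lemma}\label{leaf}
Let $\ell\le3\le s$, and assume that every nontrivial linear combination of $X_0,Y_1,\dots,Y_\ell$ has rank greater than $2s$. Let $\psi=p/q$, where $p,q$ are polynomials on $\Sym_m$ with $p(X_0)=0\ne q(X_0)$. Suppose that, for all $X$ near $X_0$, $\nabla\psi(X)$ is a linear combination of $X,Y_1,\dots,Y_\ell$ plus a matrix of rank at most $s$. Then there is a subspace $W$ of codimension $s$ such that $p$ vanishes on $\mathcal Z(X_0,W)$. This set is a sphere of positive dimension.
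\end{lemma}
\begin{proof}
By compactness, the rank assumption also holds with $X_0$ replaced by any nearby $X$. We will use twice that $P_WMP_W=0$ implies $\rank M\le2\operatorname{codim}W$.

Let $W$ have codimension $s$. The compressions of $X,Y_1,\dots,Y_\ell$ to $W$ are then linearly independent. So the space of $B\in\Sym(W)$ orthogonal to all $Y_i$ depends continuously on $W$, and the projection $X_W$ of $X$ onto this space is nonzero. Its dimension is at least $2$, because $\dim W>s\ge3$. The last constraint in $\mathcal Z(X,W)$ is $\|B+X_W\|_F=\|X_W\|_F$. Hence $\mathcal Z(X,W)$ is a sphere of positive dimension that depends continuously on $(X,W)$.

Let $\Sigma=\mathcal Z(X_0,\RR^m)$. This is a sphere whose normal space at $X$ is spanned by $X$ and the $Y_i$. Near $X_0$ on $\Sigma$, choose $T(X)\in\Sym_m$ of rank at most $s$ such that $\nabla\psi(X)-T(X)$ is normal to $\Sigma$. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is $C^1$ on a dense open set \cite[Chapters 6 and 7]{vdD}. We may thus assume that $T$ is $C^1$ and has locally constant rank on a set $\Sigma'$ that is open and dense in a neighborhood of $X_0$ in $\Sigma$.

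Let $P(X)$ project onto $\ker T(X)$. For tangent vectors $B,C$ at a point of $\Sigma'$,
\begin{equation}\label{closed}
\langle T'[B],C\rangle=\langle T'[C],B\rangle,\qquad P\,T'[C]\,P=0 .
\end{equation}
The first identity holds because $\langle T,dX\rangle=d\psi$ is a closed form on $\Sigma'$. The second follows by differentiating $TP=0$.

Fix $X_*\in\Sigma'$ and a subspace $W_*\subset\ker T(X_*)$ of codimension $s$ in $\RR^m$. Let $X(\theta)$ be a great circle of $\mathcal Z(X_*,W_*)\subset\Sigma$ with $X(0)=X_*$. Write $T_\theta,P_\theta$ for the values along it. Since $\dot X=P_0\dot XP_0$, the identities \eqref{closed} give, for small $\theta$ and tangent $C$,
\[
|\langle\dot T_\theta,C\rangle|
=|\langle P_0T'[C]P_0-P_\theta T'[C]P_\theta,\dot X\rangle|
\le C_1\|P_\theta-P_0\|\,\|C\|_F .
\]
The constants in this proof are local and need not be uniform.

Consider the linear map sending $M$ to the pair formed by $P_\theta MP_\theta$ and the component of $M$ tangent to $\Sigma$. It is injective, since a matrix in its kernel is normal to $\Sigma$ and has rank at most $2s$. Its inverse is locally bounded in $\theta$. As $P_\theta\dot T_\theta P_\theta=0$, we obtain
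\[
\|\dot T_\theta\|\le C_2\|P_\theta-P_0\|\le C_3\|T_\theta-T_0\|.
\]
The last step uses the smoothness of the kernel projector on matrices of fixed rank. By Gronwall's inequality, $T_\theta=T_0$ for small $\theta$. Therefore $\frac{d}{d\theta}\psi(X(\theta))=\langle T_0,\dot X\rangle=0$.

The polynomial $p(X)q(X_*)-p(X_*)q(X)$ thus vanishes on an arc of every great circle through $X_*$. By analyticity it vanishes on all of $\mathcal Z(X_*,W_*)$. Finally, let $X_*\to X_0$ along a sequence for which $W_*$ converges, and call the limit $W$.
\end{proof}

\begin{theorem}\label{blind}
Let $D$ be admissible and padded, and assume that every nontrivial linear combination of $I$ and the $A_a$ has rank greater than $6r$. Take for the $Y_i$ the matrices $I$ and $A_a$, $a\ne1$. Suppose a coordinate-free algorithm has cost less than $R(k,k,r)/6$ on $D$. Then there are a subspace $W\subset\RR^m$ of codimension $3r$ and a dense subset of $\mathcal Z(A_1,W)$ with the following property. Replacing $A_1$ by an element of this subset leaves the output unchanged, provided the data remain admissible.
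\end{theorem}
\begin{proof}
Take the final program of the run on $D$, and let $\varphi_j$ be the results that were read. Replace $A_1$ by a variable $X$. There is a polynomial $q$ with $q(A_1)\ne0$ such that the program is regular wherever $q\ne0$, and such that
\[
\psi(X)=\sum_j\big(\varphi_j(X)-\varphi_j(A_1)\big)^2=p(X)/q(X)
\]
there, with $p$ a polynomial.

At each such $X$, $\nabla\psi(X)$ equals the gradient of a linear combination of the $\varphi_j$ with constant coefficients. That combination is invariant and has no extra cost, so Lemma \ref{grad} applies to it. Lemma \ref{leaf}, with $s=3r$, now gives $p=0$ on some $\mathcal Z(A_1,W)$. This sphere is connected and contains $A_1$, so $q\ne0$ on a dense subset of it. On that subset every $\varphi_j$ has the same value as on $D$. By induction on the rounds, the algorithm makes the same run.
\end{proof}

The sphere contains a matrix that differs from $-A_1$ only by a term of low rank.

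\begin{lemma}\label{flip}
In Theorem \ref{blind}, let $m=2N$ and $A_1=\sigma\otimes M$, with $\sigma\in\Sym_2$ and $M\in\Sym_N$. Assume that $\sigma\otimes\Sym_N$ is orthogonal to every $Y_i$. Then $\mathcal Z(A_1,W)$ contains a matrix $X_1=-A_1+\Delta$ with
\[
\|X_1\|\le3\|A_1\|,\qquad\|\Delta\|\le4\|A_1\|,\qquad\rank\Delta\le24r .
\]
\end{lemma}
\begin{proof}
The vectors $v\in\RR^N$ for which both $e_1\otimes v$ and $e_2\otimes v$ lie in $W$ form a subspace of codimension at most $6r$. Let $P_0$ project onto it, and put $P=I_2\otimes P_0$, so that $\rank(I-P)\le12r$. Then $PA_1P=\sigma\otimes P_0MP_0$ lies in $\Sym(W)$ and is orthogonal to the $Y_i$. The map $X\mapsto X-2PXP$ is a reflection of $\Sym_m$. Hence $X_1=A_1-2PA_1P$ belongs to $\mathcal Z(A_1,W)$. The bounds follow from $\Delta=2(A_1-PA_1P)$.
\end{proof}

\subsection{Slowly varying frequencies}

We need two standard adiabatic estimates (see \cite[Chapter XIV]{HLW}), with their dependence on the dimension. To a mode with frequency $\nu$ and coordinates $(u,w)$ we attach $\zeta=\nu^{1/2}u+i\nu^{-1/2}w$. Its energy is $\nu|\zeta|^2/2$.

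\begin{lemma}\label{adi}
Consider $\delta\dot u=w$, $\delta\dot w=-K(t)u$ on a bounded time interval. Assume $K\succeq I/2$, and that $\|K\|,\|\dot K\|,\|\ddot K\|$ are bounded.
\begin{enumerate}
\item[(a)] If $K=\nu^2$ is a scalar, then $\zeta(t)=\exp\big(-\frac i\delta\int_0^t\nu\big)\zeta(0)+\OO(\delta)|\zeta(0)|$.
\item[(b)] Let $K$ be $N\times N$ with eigenvalues at least $1/(2N)$ apart, and let the initial energy be bounded. In the moving eigenbasis, $\sum_j\big||\zeta_j(t)|^2-|\zeta_j(0)|^2\big|=\OO(\delta N^{C_*})$ for an absolute constant $C_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\dot\zeta=-i\nu\zeta/\delta+\frac{\dot\nu}{2\nu}\bar\zeta$. With $\theta=\delta^{-1}\int_0^t\nu$, the function $\xi=e^{i\theta}\zeta$ satisfies $\dot\xi=\frac{\dot\nu}{2\nu}e^{2i\theta}\bar\xi$. Thus $\xi$ and $\dot\xi$ are $\OO(|\zeta(0)|)$. Integrate by parts, using $e^{2i\theta}=\frac{\delta}{2i\nu}\frac{d}{dt}e^{2i\theta}$.

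(b) The energy has derivative $\frac12u^T\dot Ku$, so it stays bounded. By the gap assumption, the eigenvalues and orthonormal eigenvectors have their first two derivatives bounded by a power of $N$. In this basis,
\[
\dot\zeta_j=-i\nu_j\zeta_j/\delta+\sum_{l\ne j}a_{jl}\zeta_l+\sum_lb_{jl}\bar\zeta_l ,
\]
with coefficients bounded in $C^1$ by a power of $N$. There is no term $a_{jj}$, because a unit eigenvector is orthogonal to its derivative.

So $\frac d{dt}|\zeta_j|^2$ is a combination of the monomials $\bar\zeta_j\zeta_l$ with $l\ne j$, the monomials $\zeta_j\zeta_l$, and their conjugates. Each monomial $g$ satisfies $\dot g=i\lambda g/\delta+\OO(N^{C})$, where $\lambda=\pm\nu_j\pm\nu_l$ and $|\lambda|\ge c/N$. Solving for $g$ and integrating by parts bounds its contribution by $\delta$ times a power of $N$.
\end{proof}

The next lemma describes the motion in the region $x\ge1$.

\begin{lemma}\label{readout}
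Let $\gamma\ge\delta$ be small. Suppose that for $x\ge1$ the matrix $K(x)$ has a fixed eigenbasis and eigenvalues $\lambda_j(1+s_j\chi(x))$, with $\lambda_j\in[\frac12,4]$ and $s_j\in[0,1]$. Consider a solution of \eqref{ode} with bounded energy, $x(t_1)=1$ and $\dot x(t_1)=1+\OO(\gamma)$. Let $\EE_j\ge0$ approximate its modal energies at $t_1$ with total error $\OO(\gamma)$, and assume $\EE:=\sum_{s_j>0}\EE_j\le\frac12+\OO(\gamma)$. Then
\[
x(t_1+1)=X(1)+\OO(\gamma),
\]
where
\[
\ddot X=-U'(X),\qquad X(0)=\dot X(0)=1,\qquad U=\sum_j\EE_j\sqrt{1+s_j\chi}.
\]
If every $s_j$ is $0$ or $1$, then $\EE/8-\OO(\gamma)\le2-x(t_1+1)\le\EE/2+\OO(\gamma)$.
\end{lemma}
\begin{proof}
Rescaling the $\EE_j$ by $1+\OO(\gamma)$, we may assume $\EE\le\frac12$. Since $1+s\chi\ge s(1+\rho)^2$, we have $0\le(\sqrt{1+s\chi})'\le\rho'$. Hence $0\le U'\le\frac12$, and $\frac12\le\dot X\le1$ on $[0,1]$.

Conservation of energy bounds $\dot x$ and $u$, and therefore $\ddot x$. As long as $\dot x\ge\frac14$, Lemma \ref{adi}(a) applies to each mode and shows that the fast energy is $U(x)+\OO(\gamma)$. Thus
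\[
\dot x=\big(1+2U(1)-2U(x)\big)^{1/2}+\OO(\gamma).
\]
The function $X$ solves the same equation without the error. By Gronwall's inequality, the positions and velocities differ by $\OO(\gamma)$. In particular, $\dot x\ge\frac14$ persists until $t_1+1$.

If $s_j\in\{0,1\}$, then $2-X(1)=\EE\int_0^1(1-t)\rho'(X(t))\,dt$. The integral is at most $\frac12$. It is at least $\frac18$, because $X(t)\in[\frac54,2]$ for $t\ge\frac12$.
\end{proof}

\section{Examples that force the lower bounds}

Let $\sigma_1=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $\sigma_3=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ and $\mathbf e=N^{-1/2}(1,\dots,1)^T\in\RR^N$. The first two examples are padded, with $m=2N\le d/2$, $k=\lfloor d/4\rfloor$, $c_0=1$ and all other $c_a=0$. In both, $r$ is at least a fixed fraction of a parameter $\Lambda$, so that
\begin{equation}\label{blocks}
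R(d,d,\Lambda)\le\lceil d/k\rceil^2\lceil\Lambda/r\rceil R(k,k,r)=\OO(R(k,k,r)).
\end{equation}

\subsection{The case of a single coarse step}

\begin{theorem}\label{thmkick}
There are absolute constants $c,\Lambda_0>0$ such that the following holds whenever $\Lambda=\min(d,\lfloor H/\sqrt\epsilon\rfloor)\ge\Lambda_0$. Every coordinate-free algorithm that solves Problem \ref{P1} within $H/20$ for all admissible data has, on some admissible data, cost at least
\[
cR(d,d,\Lambda)\ge\tfrac c2\,d^{\omega-1}\Lambda .
\]
\end{theorem}
\begin{proof}
Let $N=\lfloor\Lambda/4\rfloor$, $r=\lfloor N/1000\rfloor$ and
\[
\nu_j=\frac{\pi\delta}{H}\Big(\Big\lfloor\frac{H}{\pi\delta}\Big\rfloor+j\Big)\in[1,2],\qquad j=1,\dots,N.
\]
With $\Omega=\operatorname{diag}(\nu_j)$, take
\[
A_0=I_2\otimes\Omega^2,\qquad A_1=\sigma_3\otimes I,\qquad v_1=0,\qquad v_2=e_1\otimes\mathbf e .
\]
The matrix $aI+bA_0+b'A_1$ is diagonal with entries $a\pm b'+b\nu_j^2$. If the combination is nontrivial, its rank is at least $N>6r$.

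The functions $\sin(\nu_jt/\delta)$ are orthogonal on $[0,H]$. If $A_1$ is replaced by $X$, the exact answer is therefore
\[
\kappa(X)=-\frac H{4N}\sum_{j=1}^N\frac{X_{jj}}{\nu_j^2}.
\]
In particular, $\kappa(A_1)\le-H/16$.

Suppose the cost on these data is less than $R(k,k,r)/6$. Lemma \ref{flip} applies because $\tr\sigma_3=0$. It gives $X_1=-A_1+\Delta$, where $\|X_1\|\le3$ and the trace norm of $\Delta$ is at most $96r$. Thus
\[
\kappa(X_1)-\kappa(A_1)\ge\frac H8-\frac{24rH}{N}>\frac H{10}.
\]
Matrices near $X_1$ are admissible, and by Theorem \ref{blind} some of them, arbitrarily close to $X_1$, give the same output as $A_1$. This contradicts the accuracy $H/20$. Now use \eqref{blocks} and \eqref{rect}.
\end{proof}

\begin{Remark}
The stiff substep in \cite{TOM} is required to have error $\OO(H^2)$, which for small $H$ is stricter than $H/20$. Also, $\kappa/H$ is a linear function of $K_1$ of norm at most $\frac12$, and the proof varies only $K_1$. The bound is therefore not caused by ill-conditioning.
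\end{Remark}

\subsection{The case of nearly commuting frequency matrices}

\begin{theorem}\label{thmtraj}
There are constants $c,\Lambda_0>0$, depending only on $\beta$ and $\rho$, such that the following holds whenever $\Lambda=\min(d,\lfloor1/\sqrt\epsilon\rfloor)\ge\Lambda_0$. Every coordinate-free algorithm that solves Problem \ref{P2} within $1/50$ for all admissible data has, on some admissible data, cost at least
\[
cR(d,d,\Lambda)\ge\tfrac c2\,d^{\omega-1}\Lambda .
\]
\end{theorem}
\begin{proof}
We first simplify the dynamics for arbitrary admissible data. While $x\le1$, the slow force is $\OO(\delta)$. So $x(t)=t+\OO(\delta)$ until $x$ reaches $1$, which happens at time $1+\OO(\delta)$ and with velocity $1+\OO(\delta)$. The fast energy is then at most $\frac12+\OO(\delta)$.

Until that time, $z=K_0^{1/2}u+iw$ solves
\begin{equation}\label{lin}
\dot z=-\frac i\delta K_0^{1/2}z-i\,b(t)K_1K_0^{-1/2}\operatorname{Re}z
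\end{equation}
with $b(t)=\beta(x(t))$. The first term generates a unitary group, so the propagator of \eqref{lin} is $\OO(1)$. Replacing $b(t)$ by $\beta(t)$ therefore changes $z$ by $\OO(\delta)$, and we make this replacement. Past the support of $\beta$, the modal energies are constant. By Lemma \ref{readout},
\begin{equation}\label{reduce}
x(2)=X(1)+\OO(\delta),\qquad\text{with }\ \EE_j=\tfrac12|z_j(1)|^2,
\end{equation}
where the $z_j$ are coordinates in a common eigenbasis of $K_0$ and $K_2$.

Now let $N=\lfloor\Lambda/8\rfloor$, $\nu_j=1+2\pi\delta j\in[1,2]$ and $\Omega=\operatorname{diag}(\nu_j)$. Let $r=\lfloor c_*N\rfloor$ for a small constant $c_*$. Take
\[
A_0=I_2\otimes\Omega^2,\qquad A_1=\sigma_1\otimes\Omega,\qquad A_2=e_2e_2^T\otimes\Omega^2,\qquad
z(0)=\tfrac1{\sqrt2}(1,i)^T\otimes\mathbf e .
\]
These are two identical groups of oscillators. They are weakly coupled on $0<x<1$, and only the second group slows the particle on $x>1$. A nontrivial combination of $I,A_0,A_1,A_2$ splits into $N$ blocks of size $2$, of which at most one vanishes. Its rank is at least $N-1>6r$.

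Let $z^\pm$ solve \eqref{lin} with coupling $\pm A_1$. Both systems are diagonal in the fixed basis $(1,\pm1)^T\otimes e_j$, with frequencies
\[
(\nu_j^2\pm\delta\beta\nu_j)^{1/2}=\nu_j\pm\delta\beta/2+\OO(\delta^2).
\]
Lemma \ref{adi}(a) gives
\begin{equation}\label{zpm}
z^\pm(t)=\big(e^{\mp i\theta(t)\sigma_1}\otimes e^{-i\Omega t/\delta}\big)z(0)+\OO(\delta),\qquad\theta(t)=\frac12\int_0^t\beta .
\end{equation}
Since $\theta(1)=\pi/4$, the second group ends with energy $\OO(\delta)$ for the coupling $A_1$, and with energy $\frac12+\OO(\delta)$ for $-A_1$.

Suppose the cost on these data is less than $R(k,k,r)/6$. The matrices $I,A_0,A_2$ are block diagonal with respect to the two groups, so Lemma \ref{flip} applies. It gives $X_1=-A_1+\Delta$ with $\|X_1\|\le6$ and $\|\Delta\|_F=\OO(\sqrt r)$. Let $z$ solve \eqref{lin} with coupling $X_1$. By variation of constants,
\[
|z(1)-z^-(1)|\le C\int_0^1|\Delta A_0^{-1/2}z^-(t)|\,dt .
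\]
Up to $\OO(\delta)$, formula \eqref{zpm} expresses $z^-(t)$ as a combination of the two vectors $g_l(t)=e_l\otimes e^{-i\Omega t/\delta}\mathbf e$, with coefficients of modulus at most $1$. The functions $e^{-i\nu_jt/\delta}$ are orthonormal on $[0,1]$. Hence $\int_0^1|Mg_l|^2\,dt\le\|M\|_F^2/N$ for every matrix $M$, and
\[
|z(1)-z^-(1)|=\OO\big(\sqrt{r/N}+\delta\big).
\]

By Lemma \ref{readout}, $x(2)=2+\OO(\delta)$ for the coupling $A_1$, while
\[
x(2)\le2-\tfrac1{16}+\OO(\sqrt{c_*}+\delta)
\]
for the coupling $X_1$. If $c_*$ is small and $\Lambda_0$ is large, these values differ by more than $2/50$. Matrices near $X_1$ are admissible, and $x(2)$ is continuous in the coupling. This contradicts Theorem \ref{blind}. Again \eqref{blocks} and \eqref{rect} finish the proof.
\end{proof}

\subsection{The case of arbitrary algorithms}\label{sectri}

We now drop Condition \ref{cf} and count bit operations. Fix a smooth function $\alpha$ with values in $[0,1]$, equal to $0$ for $x\le-1$ and to $1$ for $x\ge0$. In the next example, a triangle in a graph changes the slow velocity by a very small amount. Two further oscillators turn this change into a displacement of order one.

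\begin{theorem}\label{thmtri}
Fix a sufficiently large integer $C$. Given a graph on $N$ vertices, with $N$ a large power of $4$, one can construct $\OO(\log N)$ instances of \eqref{ode} in time $N^2\operatorname{polylog}N$, with the following properties.
\begin{enumerate}
\item They have $d=N+2$, $\delta=N^{-C}$, $x(0)=-1$ and bounded energy.
\item $K(x)$ is a combination of $1,\alpha,\beta,\chi$ with matrix coefficients of norm at most $3$, and $I/2\preceq K(x)\preceq9I$. All entries of the coefficients and initial values have $\OO(\log N)$ bits.
\item The values $x(3)$, each known within $1/50$, determine by a threshold test whether the graph has a triangle.
\end{enumerate}
Consequently, an algorithm that computes $x(3)$ within $1/50$ on such instances in time $\OO(d^\vartheta)$, $\vartheta\ge2$, yields triangle detection in time $N^\vartheta\operatorname{polylog}N$. The same holds for randomized algorithms with success probability $2/3$.
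\end{theorem}
\begin{proof}
Let $\Gamma$ be the adjacency matrix, $\tau=N^{-5}$, $b_j=1+j/(4N)$, $\lambda_j=b_j^4$ and $B=\operatorname{diag}(\lambda_j)$. For each integer $l\ge0$ with $2^l\le40N^{16}$, put $G=2^{l+2}$ and
\[
K(x)=\big(B+\tau\alpha(x)\Gamma\big)\oplus\big(I_2+\delta G\beta(x)\sigma_1+\chi(x)e_2e_2^T\big).
\]
Start from $u_0=0$ and $w_0=N^{-1/2}(b_1,\dots,b_N)\oplus(1,0)$. The initial slow velocity is chosen below.

\emph{The region $-1\le x\le0$.} The $\lambda_j$ lie in $[1,\frac52]$ and are at least $1/N$ apart, while $\|\tau\Gamma\|\le N^{-4}$. So Lemma \ref{adi}(b) applies to the first block. Initially $|\zeta_j|^2=1/N$ for each of its modes. With $f(\lambda)=\sqrt\lambda$, its energy is therefore
\[
\frac1{2N}\tr f(B+\tau\alpha(x)\Gamma)+\OO(\delta N^{C_*}).
\]
Apply the argument principle on the circle $|\lambda-\frac74|=\frac32$, integrate by parts, and expand the logarithm of $\det(I-\tau(\lambda-B)^{-1}\Gamma)$. This gives
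\[
\tr f(B+\tau\Gamma)-\tr f(B)=\sum_{p\ge1}\frac{\tau^p}{p}\sum_{j_1,\dots,j_p}\Gamma_{j_1j_2}\cdots\Gamma_{j_pj_1}\,f'[\lambda_{j_1},\dots,\lambda_{j_p}],
\]
where the brackets denote divided differences. By Cauchy's formula, the $p$th term is $\OO((4\tau N/3)^p)$. The first term vanishes. The energy gained by the block is thus
\[
a_2\tau^2+a_3\tau^3+\OO(\tau^4N^3+\delta N^{C_*}),
\]
with
\[
a_2=\frac1{4N}\sum_{i,j}\Gamma_{ij}f'[\lambda_i,\lambda_j]=\OO(N),\qquad
a_3=\frac1N\sum_{\text{triangles }\{i,j,k\}}f'[\lambda_i,\lambda_j,\lambda_k].
\]
Each term of the last sum equals $\frac3{16}\xi^{-5/2}$ for some $\xi\in[1,\frac52]$. Hence $a_3=0$ if there is no triangle, and $1/(60N)\le a_3\le N^2$ otherwise.

Let $\dot x(0)$ be a dyadic number within $\tau^4$ of $1+a_2\tau^2$. It can be computed in time $N^2\operatorname{polylog}N$. Take $C\ge\max(33,C_*+17)$. By conservation of energy and the same expansion with $\tau\alpha(x)$ in place of $\tau$, the velocity is $1+\OO(1/N)$ throughout this region. The velocity $v$ at $x=0$ satisfies
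\begin{equation}\label{speed}
1/v=1+a_3\tau^3+\OO(N^{-17}).
\end{equation}

\emph{The region $0\le x\le1$.} The first block no longer exerts a force, and $\dot x=v+\OO(\delta G)$. The last two oscillators have the fixed modes $(1,\pm1)$, with frequencies $(1\pm\delta G\beta)^{1/2}$. By Lemma \ref{adi}(a), the second oscillator leaves this region with energy $\EE=\frac12\sin^2\theta+\OO(\delta)$, where
\[
\theta=\frac G2\int\beta(x(t))\,dt+\OO(\delta G^2)=\frac{2^l\pi}{v}+\OO(\delta G^2).
\]
Using \eqref{speed} and $G=\OO(N^{16})$, we find
\[
\EE=\tfrac12\sin^2(2^l\pi a_3\tau^3)+\OO(1/N).
\]

\emph{The region $x\ge1$.} It is reached at time $2+\OO(1/N)$, and Lemma \ref{readout} applies with $\gamma=1/N$. If there is no triangle, then $x(3)=2+\OO(1/N)$ for every $l$. If there is one, then $2^la_3\tau^3\in[\frac13,\frac23]$ for some $l$ in our range. For this $l$,
\[
x(3)\le2-\tfrac3{64}+\OO(1/N).
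\]
Since $\frac3{64}>\frac2{50}$, the two cases can be told apart. For a randomized algorithm, use the median of $\OO(\log N)$ runs on each instance. General graphs are first padded with isolated vertices.
\end{proof}

\begin{Remark}
The Triangle Detection Hypothesis asserts that detecting a triangle takes time $N^{\omega-o(1)}$ \cite{AV,NTV}. Under it, Theorem \ref{thmtri} forces $\vartheta\ge\omega$. Theorems \ref{thmkick} and \ref{thmtraj} need no such hypothesis. All three results compare integration with matrix multiplication, and none shows that $\omega>2$. We do not claim that the first two are sharp when $\Lambda\ll d$. The examples also use resonant frequencies, and we leave open the case in which all frequencies stay well separated.
\end{Remark}

\section{Related work}

\paragraph{Stiff integration:}
The splitting, the symplectic exponential and the count of matrix products studied here are those of \cite{TOM}. Our proofs do not use its convergence analysis. Other long-step methods for varying frequencies are described in \cite{DLL} and \cite[Chapter XIV]{HLW}. The effective potential in Lemma \ref{readout} is the familiar homogenized one, and it is known that fast phases can influence the slow motion when frequencies meet \cite{Takens,Bornemann}. Section \ref{sectri} uses this influence as an amplifier. Equivariance is an established way to delimit a class of integrators; see \cite{MMMV} for B-series methods.

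\paragraph{Matrix exponentiation:}
For skew-Hermitian matrices, Hochbruck and Lubich \cite{HL} found that Krylov approximations of the exponential in general begin to converge only after a number of steps proportional to the norm. Lower bounds on the number of matrix--vector products go back to Nemirovski and Yudin \cite{NY}. Recent ones, which cover matrix functions and randomized algorithms, are in \cite{DEM}. Such bounds do not apply to a method that multiplies matrices. Changing a matrix on a subspace that the algorithm has not seen is the standard adversary argument in that literature. Theorem \ref{blind} supplies such a subspace for algorithms that compute with the whole matrix.

For the upper bound we use the doubling of Krylov sequences due to Keller-Gehrig \cite{KG}, and powering modulo an annihilating polynomial as in \cite{Giesbrecht}; see \cite{NPV} for faster versions. The appendix adapts these tools to the derivative needed for symplecticity.

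\paragraph{Hardness of matrix problems:}
Baur and Strassen \cite{BS} showed that the exact determinant is as hard as matrix multiplication. Musco, Netrapalli, Sidford, Ubaru and Woodruff \cite{MNSUW} reduced triangle detection to approximating spectral sums, by reading triangles from a third-order Taylor term. The first part of the proof of Theorem \ref{thmtri} follows their idea. Their reduction needs inverse polynomial accuracy, whereas ours needs fixed accuracy for one slow coordinate. Lemma \ref{leaf} is an instance of the method of characteristics, and is related to the affine fibers of degenerate gradient maps studied by Hartman and Nirenberg \cite{HN}.

\appendix
\section{Appendix: an alternative evaluation of the symplectic step}

Here $d_s$ is arbitrary. Put $h=H/2^n$, $a=h/\delta$ and
\[
V(\lambda)=\begin{bmatrix}1-a^2\lambda/2&a(1-a^2\lambda/4)\\-a\lambda&1-a^2\lambda/2\end{bmatrix},\qquad
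\Phi=V^{2^n},\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
In the variables $v=(u,w)$, the stiff substep of \cite[Integrators 1 and 2]{TOM} is
\begin{equation}\label{step}
v_+=\Phi(K)v,\qquad \Delta p_i=\frac\delta2\,v_+^TJ\,\partial_i\Phi(K)\,v\quad(i=1,\dots,d_s),
\end{equation}
where $\partial_i=\partial/\partial x_i$.

\begin{Integrator}\label{fast}
Evaluation of \eqref{step} from $K$, $\partial_iK$, $u$ and $w$.
\begin{enumerate}
\item Compute $K^ju$ and $K^jw$ for $j\le2d$, and the moments $\mu_j=u^TK^ju+w^TK^jw$.
\item From the moments, find a monic polynomial $g$ of degree at most $d$ with $g(K)u=g(K)w=0$.
\item Compute $\tilde\Phi=\Phi\bmod g^2$ by $n$ squarings, and set $v_+=\tilde\Phi(K)v$.
\item Form a matrix $M$ such that $v_+^TJ\,\tilde\Phi'(K)[B]\,v=\tr MB$ for all symmetric $B$, where the prime denotes the Fr\'echet derivative. Set $\Delta p_i=\frac\delta2\tr(M\partial_iK)$.
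\end{enumerate}
\end{Integrator}

\begin{theorem}\label{thmupper}
In exact arithmetic, Integrator \ref{fast} is coordinate-free and returns \eqref{step} in
\[
\OO(\MM(d)\log d+nd\log d+d_sd^2)
\]
operations. Moreover, for $H\le1$ and small $\epsilon$, Problems \ref{P1} and \ref{P2} can be solved within $H/20$ and $1/50$ by coordinate-free algorithms that use
\[
\OO(\MM(d)\log d+d\log d\log\epsilon^{-1})
\]
operations. If $K_1=0$, Problem \ref{P2} needs only $\OO(d^2)$ operations.
\end{theorem}
\begin{proof}
In Step 1, multiplication by $K^{2^j}$ doubles the length of a Krylov sequence, so $\OO(\log d)$ matrix products suffice.

The moments determine the quadratic form $f\mapsto|f(K)u|^2+|f(K)w|^2$ on polynomials of degree at most $d$. Run the three-term recurrence for its monic orthogonal polynomials until one has norm zero. This happens at degree at most $d$ and gives $g$. By orthogonality, each stage needs only inner products with two monomials, so Step 2 costs $\OO(d^2)$. Its tests are the only branches, and they involve only invariants.

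With fast polynomial arithmetic, Step 3 costs $\OO(nd\log d)$. It gives the correct $v_+$, because $g(K)$ annihilates both components of $v$. It follows that $g(K)$ also annihilates both components of $v_+$. For every polynomial $f$,
\[
(g^2f)'(K)[B]=g'(K)[B]\,(gf)(K)+g(K)\,(gf)'(K)[B].
\]
This matrix gives zero when placed between a component of $v_+$ and a component of $v$. Hence $\Phi$ may be replaced by $\tilde\Phi$ in $\Delta p_i$ as well.

For $f=\sum_jf_j\lambda^j$ of degree less than $2d$ and vectors $\xi,\eta$,
\[
\xi^Tf'(K)[B]\eta=\tr\Big(B\sum_{i,j}f_{i+j+1}(K^j\eta)(K^i\xi)^T\Big).
\]
The sum is a product of a Krylov matrix, a Hankel matrix and a transposed Krylov matrix. Four such sums give $M$, using $\OO(\log d)$ matrix products. Each $\Delta p_i$ then costs $\OO(d^2)$. This proves the first statement.

The matrix $V(K)$ is one Verlet step. For $I/2\preceq K\preceq5I$ and small $a$, diagonalization shows that $V(K)^j$ differs from the exact flow by $\OO(a^2+ja^3)$. Since $V^TJV=J$, the increment $\Delta p$ is the sum of the increments of the $2^n$ small steps. Each of these is $-\frac h2u^TK'u$, evaluated at the Verlet half step. So $\Delta p$ is a Riemann sum for $\kappa$, with error $\OO(H(a+2^na^3))$. Taking $n=\OO(\log\epsilon^{-1})$ solves Problem \ref{P1}.

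For Problem \ref{P2}, replace $b(t)=\beta(t)$ in \eqref{lin} by a step function. A bounded number of pieces makes the error in $z(1)$ smaller than any prescribed constant. Each piece is a flow with constant stiffness, which we approximate by Steps 1--3. If $K_1=0$ this stage is skipped, as the modal energies do not change.

It remains to evaluate \eqref{reduce}. Let $\lambda_j$ and $\tilde\lambda_j$ be the eigenvalues of $K_0$ and $K_2$ in their common eigenbasis. Then
\[
U'(x)=\sum_j\tfrac12(\lambda_ju_j^2+w_j^2)\,\partial_x\big(1+\chi(x)\tilde\lambda_j/\lambda_j\big)^{1/2}.
\]
Approximate the last factor uniformly by a fixed polynomial in $(x,\lambda,\tilde\lambda)$. This gives $U'$ to any prescribed accuracy from a bounded number of the invariants $u^TK_0^iK_2^ju$ and $w^TK_0^iK_2^jw$, at cost $\OO(d^2)$. A bounded number of Euler steps then gives $X(1)$.
\end{proof}

Integrator \ref{fast} works with moments in the monomial basis. It establishes the operation count, and we make no claim about its stability in floating point arithmetic.

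\end{document}
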